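# Causality Networks From A Single Record: Smoothed Synchronization & Quasi-polynomial Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crossed probabilistic automata have been proposed as generative models of Granger causality, to be inferred from one record with no assumptions on their structure. The obstacle is synchronization: the observer cannot restart the machines, and their graphs may have no word that fixes the state. The existing sample bound is exponential in the number of states. We show that a random perturbation of the symbol probabilities removes this obstacle on every graph. Consider a fixed number of streams, each generated by an automaton that may read all the streams, with arbitrary feedback. If the joint chain has polynomial hitting time, then with probability $1-o(1)$ all the transition graphs, and the exact Granger causality network, can be recovered from one passive record in quasi-polynomial time. The proof shows that approximately synchronizing strings of polylogarithmic length exist, even when the chain keeps falling into small traps. For large feed-forward networks, and for networks that explore their states quickly, the running time is polynomial.

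## 1. Motivation

A time series cannot be rewound. We see one record, beginning in a state we did not choose, and any account of which stream drives which must be extracted from it.

### 1.1 Generative Models Of Causal Dependence

Granger [1] calls one stream a cause of another if its past improves the forecast made from all the remaining information. Chattopadhyay [2], building on [3], asks for the mechanism as well. He proposes to infer probabilistic automata for the individual streams, and *crossed* automata for their interactions, without restricting their transition graphs.

His algorithms begin by finding an *$\epsilon$-synchronizing string*, after which the hidden state is known with probability $1-\epsilon$. Such strings exist under weak conditions [2], [4], but the bounds on their length involve constants that depend on the machine. The sample bound stated in [2] is exponential in the number of states.

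Some restriction is necessary. The automata of Kearns et al. [5] encode noisy parities, and closing them into a cycle gives ergodic sources with short hitting times. Their symbol probabilities are, however, finely tuned. Can a bad *graph* make inference exponentially hard, even when its probabilities are typical?

### 1.2 Additional Assumptions In Earlier Approaches

Known efficient methods avoid this question in several ways.

- *Resets or bounded memory.* Automata with distinguishable states are learnable from independent runs that share a start state [6], [7]. Variable-memory Markov chains are learnable from one run [8], since a short suffix determines their state.
- *Rank conditions.* Spectral methods for hidden Markov models need well-conditioned matrices [9]. Their generic and smoothed analyses [10]–[12] place conditions on the transition matrix, and the emitted symbol does not steer the hidden chain.
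- *Experiments.* Homing sequences replace resets if the learner chooses the inputs [13]. Conditional sampling plays a similar role in [14].
- *A weaker goal.* For an $n$-state source, windows of length $O(\epsilon^{-1}\log n)$ predict within average log-loss $\epsilon$ [15]. This is exponentially costly at inverse-polynomial accuracy.

Identifiability and stable reconstruction from block statistics have recently been studied in [16], [17].

The closest precedent is the work of Freund et al. [18] on "typical" automata, with a worst-case graph and random labels, observed along an externally driven random walk. We borrow their model of typicality, in the smoothed form of [19], [20]. In our setting, the random quantities are never observed directly. They also drive the walk, and may hold it in a handful of states for long periods.

## 2. Contribution Of The Present Work

An adversary chooses the transition graphs and base probabilities of $m$ interacting automata. One probability at each state is then perturbed independently by at most $\sigma$. Let $\tau$ bound the hitting time of the joint chain, and hence its number of states. For fixed $m$ and $\sigma$, we prove the following, with probability $1-o(1)$ over the perturbation.

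1. Approximately synchronizing strings of length polylogarithmic in $\tau$ exist on every graph (Theorem 1).
2. All the automata, and the exact Granger causality network, can be recovered from one record in time $\exp((\log\tau)^{O(1)})$ (Theorem 3).
3. The time is polynomial for two broad classes of networks (Theorem 4).

We know of no earlier subexponential guarantee for arbitrary graphs without resets, even for one stream.

The main idea is a trichotomy. A walk that meets many states quickly collects enough independent perturbations to identify itself. Otherwise it spends nearly all its time at traps, which we call *hubs*. If there are few hubs, they can be told apart. If there are many, the hitting time forces them to lie close together, and a short string can tour them. Hubs are selected using only the leading digits of the perturbation, which leaves the remaining digits free to serve as fingerprints.

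The general result falls short of polynomial time, and its exponents are large and unoptimized. All streams are assumed to be observed.

### 2.1 Organization

Section 3 defines the model. Sections 4 and 5 prove the synchronization theorem. Section 6 turns synchronizing strings into an algorithm, and Section 7 recovers the causality network. Section 8 treats the polynomial-time cases, and Section 9 concludes.

## 3. Networks Of Crossed Probabilistic Automata

**Notation 1.** There are $m$ nodes, with finite alphabets $\Sigma_i\supseteq\{0,1\}$. The joint alphabet is $\Sigma=\prod_i\Sigma_i$. Superscripts denote nodes, and subscripts on paths denote time. The letter $C$ denotes sufficiently large constants depending only on $m$, unless stated otherwise.

**Definition 1 (Network).** Node $i$ has a finite state set $Q_i$, a transition function $\delta_i:Q_i\times\Sigma\to Q_i$, and a probability distribution $\pi(r,\cdot)$ on $\Sigma_i$ for each $r\in Q_i$, called its *row*. The sets $Q_i$ are disjoint.

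In joint state $q$, each node independently draws a symbol $a^i$ from $\pi(q^i,\cdot)$. Node $i$ then moves to $\delta_i(q^i,a)$. The joint state lies in a set $\mathcal Q\subseteq\prod_iQ_i$ that is closed under all letters, strongly connected, and projects onto each $Q_i$.

Node $i$ *reads* stream $j$ if $\delta_i(r,a)$ depends on $a^j$.

For $m=1$ this is a probabilistic finite state automaton. A node that reads just one other stream is a crossed automaton as in [2]. We write $qw$ for the state reached from $q$ by the string $w$, and $P_q(w)$ for the probability of generating $w$ from $q$.

**Definition 2 (Hitting Time).** The hitting time of a network is
$$\max_{q,q'\in\mathcal Q}\mathbf E_q\min\{t\ge1:q_t=q'\}.$$

Throughout, $\tau$ is a positive integer. If the hitting time is at most $\tau$, every stationary probability is at least $1/\tau$. We may therefore assume $|\mathcal Q|\le\tau$.

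**Definition 3 (Smoothed Network).** Fix the graphs, and base rows $\bar\pi$ with all entries at least $2\sigma$. Draw $\xi_r$ independently and uniformly from $[0,\sigma]$ for each node state $r$. Set
$$\pi(r,1)=\bar\pi(r,1)+\xi_r,\qquad \pi(r,0)=\bar\pi(r,0)-\xi_r,$$
and leave the other entries unchanged. Write $p(r)=\pi(r,1)$.

We will learn the nodes one at a time. The set $J$ below consists of those whose states are still unknown.

**Definition 4 (Relative Synchronization).** Let $i\in J\subseteq\{1,\dots,m\}$ and $q\in\mathcal Q$. A *competitor* is a state $q'\in\mathcal Q$ that agrees with $q$ outside $J$. It is a *rival* for $w$ if $(q'w)^i\ne(qw)^i$. The string $w$ is *$(J,i,\gamma)$-synchronizing at $q$* if
$$P_{q'}(w)\le\gamma P_q(w)\qquad\text{for every rival }q'.$$

Since transitions are deterministic, the path of a rival differs from the path of $q$ at node $i$ at *every* time. The path of any competitor agrees with that of $q$ outside $J$.

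## 4. Steered Walks & Accumulation Of Evidence

Fix $J$, a number $\gamma\in(0,1)$, and an even integer
$$k\ge C\sigma^{-2}\ln(2\tau/\gamma).\tag{1}$$

**Definition 5 (Steered Walk).** A steered walk from $q$ generates a string $w$ of bounded length. At each time, depending on its past, it stops or takes one of two kinds of step.

- In a *forced* step, it chooses the whole joint letter.
- In a *free* step, it chooses the symbols outside $J$, possibly at random. The symbols in $J$ are then drawn independently from their current rows.

For a competitor $q'$, let $q_t$ and $q'_t$ be the paths along $w$, and put
$$D(q')=\sum_{t\text{ free}}\ \sum_{j\in J}\big(p(q_t^j)-p(q_t'^{\,j})\big)^2 .$$

The network's own dynamics, which we call the *natural walk*, is a steered walk with no forced steps. Steering is used only to prove that certain strings exist. The learner never intervenes.

**Lemma 1 (Evidence).** Fix $\xi$ and a steered walk with at most $F$ forced steps. Except with probability $1/(300m)$, every competitor with
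$$D(q')\ge\sigma^2k/128+mF\ln(1/\sigma)\tag{2}$$
satisfies $P_{q'}(w)\le\gamma P_q(w)$.

*Proof.* We use the classical Hellinger supermartingale. Two distributions at total variation distance $d$ have affinity at most $\sqrt{1-d^2}$. Hence
$$\sum_a\sqrt{\pi(r,a)\pi(r',a)}\le e^{-(p(r)-p(r'))^2/2},$$
and the variable
$$Z=e^{D(q')/2}\prod_{t\text{ free}}\prod_{j\in J}\sqrt{\frac{\pi(q_t'^{\,j},w_t^j)}{\pi(q_t^j,w_t^j)}}$$
has mean at most one. By Markov's inequality and a union bound, $Z\le300m\tau$ for all competitors, except with probability $1/(300m)$.

Factors from nodes outside $J$ cancel in the likelihood ratio. Each forced step changes it by a factor of at most $\sigma^{-m}$. Thus
$$\ln\frac{P_q(w)}{P_{q'}(w)}\ge D(q')-2\ln(300m\tau)-mF\ln(1/\sigma).$$
By (1) and (2), this is at least $\ln(1/\gamma)$. ∎

**Lemma 2 (Exploration Implies Synchronization).** Fix $i\in J$, $q$ and $\ell$. Consider $\ell$ free steps from $q$, with the symbols outside $J$ either generated naturally or prescribed in advance. Outside a set of $\xi$ of probability $e^{-k/20}$, the following holds. If, with probability at least $1/(100m)$, node $i$ occupies at least $k$ distinct states during times $0,\dots,\ell-1$, then some string of length $\ell$ is $(J,i,\gamma)$-synchronizing at $q$.

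*Proof.* Condition on the perturbations of all nodes other than $i$, and fix a competitor $q'$. Generate the walk, revealing $\xi_r$ when either path first occupies $r\in Q_i$. Unrevealed values remain independent and uniform.

Call $t$ a *trial* if $q_t^i\ne q_t'^{\,i}$ and at least one of these states is still unrevealed. The trial *succeeds* if their $p$-values differ by at least $\sigma/4$. Given the past, this has probability at least $1/2$.

If $q'$ is a rival and node $i$ occupies $k$ distinct states, there are at least $k/2$ trials, since each time reveals at most two states. By Azuma's inequality, the probability that $k/2$ trials occur and fewer than $k/8$ of them succeed is at most $e^{-k/16}$. Having $k/8$ successes gives $D(q')\ge\sigma^2k/128$.

Sum over $q'$ and apply Markov's inequality in $\xi$. Outside a set of probability $300m\tau e^{-k/16}\le e^{-k/20}$, the conditional probability that node $i$ occupies $k$ states while some rival violates (2) is at most $1/(300m)$. Since $1/(100m)>2/(300m)$, Lemma 1 supplies the string. ∎

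## 5. Hubs & Short Synchronizing Strings

Lemma 2 does not cover graphs with traps. Suppose one letter advances along a corridor of length $\log n$ and the other returns to its entrance. Escape then takes polynomial time, and a typical string of polylogarithmic length explores only $O(\log\log n)$ states.

**Notation 2.** Put
$$K=2k^m,\qquad \mu=K^{-8},\qquad N=K^{22},\qquad L=K^{28}.$$
A *position* is the projection of a joint state onto the nodes in $J$. Joint letters act on positions, and the resulting graph is strongly connected.

Divide $[0,\sigma]$ into $K^2$ equal cells, each of length at least $K^{-3}$. Let $\hat\xi_r$ be the left endpoint of the cell containing $\xi_r$. Given $\hat\xi$, the $\xi_r$ are independent and uniform on their cells.

### 5.1 Hubs

Let $B$ be a set of at most $K$ positions, and let $h\in B$. A *control* $u$ assigns, to each position in $B$, a choice of the symbols outside $J$. Start at $h$ and take free steps under $u$. Kill the walk when it leaves $B$, and independently with probability $1/L$ at each step.

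Let $G(h,B,u)$ be the expected number of visits to $h$, counting time zero. The number of visits is geometric, with return probability $1-1/G$. Let $\hat G$ be the same quantity computed with $\hat\xi$ in place of $\xi$.

**Lemma 3 (Stability Under Rounding).** We have $\hat G/2\le G\le2\hat G$.

*Proof.* This is the tree-formula argument familiar from [21]. Let $P_B$ be the controlled transition matrix restricted to $B$, and let $z=1-1/L$. Then $G=[(I-zP_B)^{-1}]_{hh}$.

The matrix $I-zP_B$ is the reduced Laplacian of a weighted digraph on $B$ and a sink. Each possible letter gives an arc with weight $z$ times its probability, and each position has a further arc of weight $1-z$ to the sink. By the directed matrix-tree theorem, the determinant is the sum, over spanning trees oriented to the sink, of the products of their weights. The same holds for the $(h,h)$ minor, with $h$ merged into the sink.

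Thus $G$ is a ratio of two sums of products of at most $K$ weights. Rounding changes each weight by a factor between $e^{-m/K^2}$ and $e^{m/K^2}$. It therefore changes $G$ by a factor of at most $e^{2m/K}\le2$. ∎

**Definition 6 (Hub).** A position $h$ is a *hub* if $\hat G(h,B,u)\ge L/K^5$ for some $B$ and $u$. Fix one such pair $(B_h,u_h)$ for each hub. These objects depend only on $\hat\xi$.

**Definition 7 (Confinement).** The network is *confined* if, from every joint state, the natural walk occupies fewer than $K$ positions during times $0,\dots,L-1$ with probability at least $0.99$.

**Lemma 4 (Properties Of Hubs).**

1. From a hub $h$, under $u_h$, the walk visits $h$ at least $N$ times before time $KL$ and before leaving $B_h$, with probability at least $1-3/K$.
2. Suppose the network is confined. From every joint state, with probability at least $0.98$, the natural walk occupies fewer than $K$ positions during times $0,\dots,L-1$, and is at a hub at all but $L/K$ of these times.

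*Proof.* (1) By Lemma 3, $G\ge L/(2K^5)$. The killed walk makes fewer than $N$ visits with probability at most $N/G\le2/K$. It survives to time $KL$ with probability at most $e^{-K}$.

(2) Fix a non-hub $h$ and a set $B\ni h$ of at most $K$ positions. Every control has $G\le2L/K^5$. Maximizing the probability of returning to $h$ before being killed is a finite discounted Markov decision problem. In such a problem, a deterministic stationary policy is optimal among all randomized history-dependent policies [22, Ch. 6]. The natural generation of the symbols outside $J$ is one of the latter. So after each visit to $h$, the killed natural walk returns with conditional probability at most $1-K^5/(2L)$.

The independent killing spares the first $L$ steps with probability at least $1/4$. Hence the probability that the unkilled walk stays in $B$ during times $0,\dots,L-1$ and visits $h$ at least $L/K^2$ times is at most
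$$4\left(1-\frac{K^5}{2L}\right)^{L/K^2-1}\le4e^{-K^3/4}.$$
There are at most $\tau^K\le e^{K^2}$ pairs $(h,B)$, so these events have total probability below $0.01$. Outside them, a walk occupying fewer than $K$ positions spends at most $L/K$ times at non-hubs. ∎

**Lemma 5 (Hubs Are Close Together).** Suppose the network is confined and has hitting time at most $\tau$. Let $U$ be a set of fewer than $K$ hubs that omits some hub. From every position $x$, a string of length at most $K^3$ leads to a hub outside $U$.

*Proof.* Suppose not. Let $d$ be directed distance from $x$. It increases by at most one per step. Of the $K$ bands $jK^2<d\le(j+1)K^2$, with $0\le j<K$, one contains no hub. Write it as $a<d\le a+K^2$, and let $R=\{d\le a\}$.

Consider the natural walk at distance $a+sK$, where $1\le s<K$. By Lemma 4(2), with probability at least $1/2$ it reaches a hub after occupying fewer than $K$ positions. It has then not reached distance $a+(s+1)K$, and so this hub lies in $R$.

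Each departure from $R$ therefore crosses the band before returning with probability at most $2^{-(K-1)}$. The omitted hub lies beyond the band. Reaching it from $x$ takes expected time at least $2^{K-1}>\tau$, a contradiction. ∎

### 5.2 The Synchronization Theorem

**Theorem 1 (Smoothed Synchronization).** Let $\gamma,\eta\in(0,1)$, and let $k\ge C\sigma^{-2}\eta^{-1}\ln(2\tau/\gamma)$ be even. For any graphs and base rows, the following holds with probability at least $1-\eta$. If the hitting time is at most $\tau$, then for every nonempty $J$ there are $i\in J$, $q\in\mathcal Q$, and a string of length at most $(2k^m)^{31}$ that is $(J,i,\gamma)$-synchronizing at $q$.

*Proof.* Fix $J$. In each of three cases we discard a set of $\xi$ of probability $O_m(1/k)$. A union bound over the cases and over $J$ then gives the theorem.

*Case 1: the network is not confined.* From some $q$, the natural walk occupies at least $K$ positions during times $0,\dots,L-1$ with probability at least $0.01$. On this event, some node in $J$ occupies at least $k$ states. Some fixed node does so with probability at least $1/(100m)$. Lemma 2 applies, after discarding probability $m\tau e^{-k/20}$ to cover all choices of $q$ and $i$.

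*Case 2: the network is confined, with fewer than $K$ hubs.* Condition on $\hat\xi$. At most $mK$ node states occur in hubs. Discard the event that two of them have $p$-values within $\mu$. It has probability at most $m^2K^5\mu$.

Take any $q$ and $i\in J$, and run the natural walk for $KL$ steps. For each $q'$, let $W(q')$ be the set of strings of this length along which the path from $q'$ is at hubs less than two thirds of the time. Apply Lemma 4(2) to the $K$ blocks of length $L$. By Azuma's inequality, its conclusion holds in at least $0.8K$ blocks except with probability $e^{-K/16}$. Thus $P_{q'}(W(q'))\le e^{-K/16}$, and consequently
$$P_q\{w\in W(q'):P_{q'}(w)>\gamma P_q(w)\}\le e^{-K/16}/\gamma .$$
Choose $w$ outside all these sets, outside $W(q)$, and outside the exceptional set of Lemma 1. Their total probability is less than one.

A rival with $w\in W(q')$ satisfies the required inequality by this choice. For any other rival, both paths are at hubs during at least a third of the times. Their states at node $i$ always differ, so $D(q')\ge\mu^2KL/3$. This implies (2).

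*Case 3: the network is confined, with at least $K$ hubs.* Condition only on a value of $\hat\xi$ that has at least $K$ hubs. We do not condition on confinement or on the hitting time.

Fix any $q$, and define a steered walk with $K$ rounds. Each round proceeds as follows.

- Force a shortest path to a nearest hub $h$ not chosen in an earlier round. Abort if it is longer than $K^3$.
- Reveal $\xi_r$ for all node states $r$ occurring in $B_h$.
- Take free steps under $u_h$. Stop after $N$ departures from $h$, on leaving $B_h$, or after $KL$ steps, whichever comes first. Call the round *full* if there were $N$ departures from $h$.

Ties are broken by a fixed rule. The string has at most $K^4$ forced steps, and length at most $K^4+K^2L\le K^{31}$. Its generation uses only $\hat\xi$ and the revealed values. Given the whole experiment, the unrevealed values are therefore still independent and uniform on their cells.

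We bound three events, with probability taken over both $\xi$ and the walk.

*Event $E_1$: more than $K/2$ rounds are executed and are not full.* By Lemma 4(1), the expected number of such rounds is at most $3$. Hence $\Pr(E_1)\le6/K$.

*Event $E_2$: two revealed states have $p$-values within $2\mu$.* At most $mK^2$ states are revealed. A newly revealed value falls within $2\mu$ of a given earlier one with probability at most $4\mu K^3$. Hence $\Pr(E_2)\le2m^2/K$.

Suppose there is no abort and neither event occurs. The full rounds use at least $k^m$ distinct hubs. We can thus select, as a function of the experiment, a node $i\in J$ and $k$ full rounds whose hubs have distinct states $r_1,\dots,r_k$ at node $i$.

*Event $E_3$: the preceding supposition holds, but some rival for this $i$ has $D(q')<N\mu^2/2$.* Condition on the experiment. This fixes the rivals and their paths. Fix one rival. In the $s$-th selected round, call a departure time $t$ from the hub a *match* if
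$$|p(q_t'^{\,i})-p(r_s)|\le\mu .$$

Choose one departure time from each selected round. Suppose all $k$ are matches. The rival's states at these times are then unrevealed, because each differs from its $r_s$ and $E_2$ fails. They are also pairwise distinct, because the $p(r_s)$ are more than $2\mu$ apart. So any fixed choice consists entirely of matches with probability at most $(2\mu K^3)^k$.

If $D(q')<N\mu^2/2$, at least half the departures in each selected round are matches. At least a fraction $2^{-k}$ of the $N^k$ choices then consist entirely of matches. Markov's inequality and a sum over rivals give
$$\Pr(E_3)\le\tau(4\mu K^3)^k\le1/K .$$

Now discard those $\xi$ for which $E_1\cup E_2\cup E_3$ has conditional probability above $1/2$. They have probability at most $(4m^2+14)/K$. Take any remaining $\xi$ for which the network is confined and has hitting time at most $\tau$. Lemma 5 rules out an abort. With probability at least $1/2$, every rival therefore has
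$$D(q')\ge N\mu^2/2=K^6/2 .$$
This implies (2) with $F=K^4$, and Lemma 1 supplies the string. ∎

**Corollary 1 (To Theorem 1: Length Of $\epsilon$-Synchronizing Strings).** For a single smoothed automaton on any strongly connected graph, the following holds with probability at least $1-\eta$. If its hitting time is at most $\tau$, it has an $\epsilon$-synchronizing string of length
$$O\big((\sigma^{-2}\eta^{-1}\ln(2\tau/\epsilon))^{31}\big).$$

*Proof.* Take $m=1$ and $\gamma=\epsilon/\tau$. The state $q$ has stationary probability at least $1/\tau$. Starting from the stationary distribution, the posterior mass outside $qw$ after observing $w$ is at most $\gamma\tau=\epsilon$. ∎

**Remark 1 (Dependence On $\eta$).** A power of $1/\eta$ is unavoidable here. Take two states with equal base rows, swapped by every letter. With probability at least $\eta$, their perturbations differ by at most $\eta\sigma$. Each letter then changes the log-odds by at most $\eta$.

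## 6. Algorithm NetSync: Network Inference

The algorithm receives $\sigma$, $\tau$, an accuracy $\zeta\in(0,1)$, a failure probability $\eta$, and a length bound $\ell$. In this section, "poly" means a polynomial in $\tau/(\sigma\zeta\eta)$ that depends only on $m$. Distances between rows are Euclidean. Put
$$T=\lceil4\tau\sigma^{-m}\rceil,\qquad\alpha=\zeta/(10\sqrt T).$$

### 6.1 Implementation Steps

The algorithm explores a search tree of depth $m$. At a vertex of the tree, it holds models of some nodes and tracks their states along the record. It tries every triple $(i,e,w)$, where $i$ is a remaining node, $e$ is a joint state of the modeled nodes, and $|w|\le\ell$. For each triple it applies steps 1 and 2 to fresh parts of the record.

1. *Virtual resets.* Skip a uniformly random number of letters from $\{1,\dots,2\tau\}$. Declare a reset if the modeled nodes are in state $e$ and the next letters spell $w$. Repeat until a reset occurs, abandoning the triple after $\sigma^{-m\ell}\,\mathrm{poly}$ unsuccessful trials.

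2. *Growth of the graph.* This step follows Clark and Thollard [6]. Create a root state, and estimate its row from the symbols of stream $i$ that follow $S=\mathrm{poly}$ resets. While some transition is undefined, do the following.
   - Obtain $S$ further resets. After each, follow the known transitions from the root for at most $T$ steps. Record the first undefined pair $(r,a)$ met, and the symbol of stream $i$ that follows it.
   - Take the most frequent pair, and estimate its successor's row from its first $\lceil S\sigma^m/(4\tau)\rceil$ records.
   - Direct the transition to a known state whose estimated row is within $2\zeta$ of this one. If there is none, create a new state.

   Abandon the triple if records are insufficient, if more than $\tau$ states are created, or if the final graph is not strongly connected. Otherwise store the model as a *candidate* for node $i$. Track its state from its last reset, and descend in the tree.

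3. *Selection.* After the search, read $T'=(\ell+1)\,\mathrm{poly}$ fresh letters. For each node, run every candidate from each of its states. Return the candidate achieving the least total squared distance between its predicted rows and the indicator vectors of the observed symbols.

### 6.2 Complexity Analysis & PAC Learnability

**Theorem 2 (From Synchronization To Inference).** There is a $\gamma=1/\mathrm{poly}$, independent of $\ell$, with the following property. Suppose that:

1. all row entries are at least $\sigma$, and the hitting time is at most $\tau$;
2. distinct states of each node have rows at least $5\zeta$ apart;
3. for some ordering $i_1,\dots,i_m$ of the nodes and each $s$, a string of length at most $\ell$ is $(\{i_s,\dots,i_m\},i_s,\gamma)$-synchronizing at some state.

Then, from any initial state, with probability at least $1-\eta$, NetSync returns every transition graph up to renaming of states, and every row within $\zeta$. Its running time and record length are $\sigma^{-O_m(\ell)}\,\mathrm{poly}$.

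*Proof.* Each tree vertex has at most $m\tau^m\sigma^{-m(\ell+1)}$ triples, and the work per triple is capped. This gives the running time. For correctness, we first follow the branch supplied by hypothesis 3. Assume inductively that the earlier nodes are correctly modeled and tracked.

*Resets.* Let $w$ be synchronizing at $q$, and let $e$ be the state of the earlier nodes in $q$. The chain visits $q$ within $2\tau$ steps with probability at least $1/2$. After the random skip, it is therefore at $q$ with probability at least $1/(4\tau)$, whatever the past.

A trial thus yields a reset with probability at least $\sigma^{m\ell}/(4\tau)$. Given a reset, node $i$ is outside the state $(qw)^i$ with probability at most $4\tau\gamma$. The branch needs only poly resets, a number independent of $\ell$ and $\gamma$. For a suitable $\gamma=1/\mathrm{poly}$, all are found and all are correct, except with probability $\eta/3$.

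*Growth.* From any state, the expected time to traverse a given joint transition is at most $(\tau+1)\sigma^{-m}$. Each pair $(r,a)$ is therefore traversed within $T$ steps with probability at least $1/2$.

Hence at least $S/4$ resets produce a record, except with probability $e^{-S/8}$, and the most frequent pair has enough records. For each pair, the symbols recorded after correct resets are independent draws from its successor's row, by the strong Markov property. Hoeffding's inequality and a union bound make all estimates accurate within $\alpha$, with total failure probability $\eta/3$ for suitable $S$.

Since $\alpha\le\zeta$ and true rows are $5\zeta$ apart, every decision to merge or create a state is correct. So the candidate has the true graph and is tracked correctly. This completes the induction.

*Selection.* Let $\hat\pi_t$ be a candidate's predicted row and $\pi_t$ the true row. The difference between their squared losses is bounded, and has conditional mean $\|\hat\pi_t-\pi_t\|^2$. For suitable $T'$, Azuma's inequality gives both of the following, except with probability $\eta/3$.

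- For all candidates and start states, the total loss difference is within $\alpha^2T'$ of $\sum_t\|\hat\pi_t-\pi_t\|^2$.
- Every true transition of every node is traversed at least $T'/(4T)$ times.

Comparing the winner with the correct candidate gives $\sum_t\|\hat\pi_t-\pi_t\|^2\le3\alpha^2T'$. The winner's error thus exceeds $\zeta$ at no more than $0.03\,T'/T$ times. So every true transition has a traversal with error at most $\zeta$ at both ends.

By construction, the winner's rows are more than $2\zeta$ apart. Each true state $r$ therefore has a unique winner state $\varphi(r)$ whose row is within $\zeta$ of its own. The map $\varphi$ is injective by hypothesis 2, and the traversals just found show that it commutes with every transition. Its image is closed under transitions, and the winner is strongly connected. Hence $\varphi$ is an isomorphism. ∎

## 7. Generation Of Causality Networks

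**Definition 8 (Granger Causality Network).** Consider the stationary process $(X_t)$ of joint letters. For $j\ne i$, draw $j\to i$ if the conditional law of $X_0^i$ given the past of all streams differs, with positive probability, from its conditional law given the past of all streams other than $j$.

**Lemma 6 (Reading Equals Causation).** Suppose all row entries are positive, and distinct states of each node have distinct rows. Then $j\to i$ if and only if node $i$ reads stream $j$.

*Proof.* Run $\delta_i$ along the observed letters from every possible state at time $-t$. Choose the run that gives stream $i$ the greatest likelihood. A run with the wrong endpoint never meets the true one, and distinct rows have affinity at most some $\rho<1$. The argument of Lemma 1 bounds the probability of choosing a wrong endpoint by $|Q_i|\rho^t$.

Thus $q_0^i$ is almost surely a function of the past of stream $i$ and of the streams it reads. In particular, the forecast from the full past is $\pi(q_0^i,\cdot)$. Removing an unread stream $j\neq i$ does not change it.

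Conversely, suppose there is no arrow $j\to i$. Since the rows are distinct, $q_0^i$ is almost surely a function of the past without stream $j$. Suppose $\delta_i(r,a)\ne\delta_i(r,a')$, where $a,a'$ differ only at $j$. On the event $q_{-1}^i=r$, both letters have positive conditional probability at time $-1$. They give the same past without stream $j$ but different values of $q_0^i$, a contradiction. ∎

**Theorem 3 (Quasi-polynomial Recovery Of Causality Networks).** Fix $m$. Given $\sigma,\tau$ and $\zeta,\eta\in(0,1)$, put
$$\Lambda=\sigma^{-1}\eta^{-1}\ln(2\tau/\zeta).$$
There is an algorithm with running time and record length at most $\exp(C\Lambda^{100m})$ that has the following guarantee.

For any graphs and base rows, outside a set of perturbations of probability at most $\eta$, if the hitting time is at most $\tau$, then with probability at least $1-\eta$ the algorithm recovers from one passive record:

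1. the transition graph of every node, up to renaming of states;
2. every row, within $\zeta$;
3. the exact Granger causality network.

*Proof.* Put $\zeta'=\min\{\zeta,\eta\sigma/(10m\tau^2)\}$. The probability that two states of the same node have $p$-values within $5\zeta'$ is at most $5m\tau^2\zeta'/\sigma\le\eta/2$.

Take $\gamma$ from Theorem 2 for accuracy $\zeta'$, and apply Theorem 1 with $\eta/2$. We may choose $k=O_m(\Lambda^3)$, so the strings have length $\ell=O_m(\Lambda^{93m})$.

Start with $J=\{1,\dots,m\}$ and repeatedly remove the node supplied by Theorem 1. This gives the ordering required by Theorem 2, which yields statements 1 and 2 and the running time. Statement 3 follows by inspecting the recovered transitions and applying Lemma 6. ∎

The time remains quasi-polynomial in $\tau/\zeta$ when $\sigma$ and $\eta$ are inverse polylogarithmic.

## 8. Application To Feed-forward & Fast-exploring Networks

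When Lemma 2 applies at logarithmic length, Theorem 2 gives polynomial time. The first class below includes a crossed automaton driven by a memoryless stream, even if every input letter permutes its states.

**Theorem 4 (Polynomial-time Recovery).** Fix $m,\sigma$ and $b\ge1$. Let $n$ be sufficiently large, and let $k=2\lceil C'\ln n\rceil$ for a sufficiently large $C'=C'(m,\sigma,b)$. Outside a set of perturbations of probability $1/n$, the following holds. Suppose the hitting time is at most $n^b$, and that one of these conditions is met.

1. *Feed-forward.* The nodes can be ordered so that each reads only earlier streams, and each has either one state or at least $n$ states.
2. *Fast-exploring.* For each node, there is a joint state from which that node occupies at least $k$ distinct states during times $0,\dots,\lceil bk\rceil$, with probability at least $1/100$.

Then the three conclusions of Theorem 3, with accuracy $n^{-b}$ and failure probability $1/n$, are attained in time polynomial in $n$.

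*Proof.* Take $\tau=\lceil n^b\rceil$. As in Theorem 3, the rows are separated by an inverse polynomial except with probability $1/(2n)$. The corresponding $\gamma$ in Theorem 2 is inverse polynomial, so (1) holds. The exceptional sets of Lemma 2 used below have total probability at most $1/(2n)$. It remains to find strings of length $O(\log n)$.

Under condition 2, apply Lemma 2 to the natural walk, with any ordering of the nodes.

Under condition 1, use the given ordering. The empty string synchronizes a one-state node. For any other node $i$, let $J$ consist of $i$ and the later nodes. The symbols outside $J$ determine the path of node $i$. By Lemma 2, it suffices to prescribe a path of length $O(\log n)$ through $k$ distinct states, followed by one more step.

Put $s=\lfloor\ln n/(2\ln|\Sigma|)\rfloor$. Suppose the set $U$ of states visited so far has fewer than $k$ elements. At most $k|\Sigma|^{s+1}<n$ states lie within distance $s$ of $U$. Follow a shortest path from the current state toward a state farther than $s$ from $U$, stopping after at most $k$ steps.

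This path is simple. If it is cut short, it already contains $k$ distinct states. Otherwise it adds at least $s$ new ones. Repeating, we visit $k$ states within $k(k/s+1)=O(\log n)$ steps. ∎

## 9. Conclusion

Once the symbol probabilities are perturbed, no choice of graphs or feedback with polynomial hitting time makes inference from one record exponentially hard. Short synchronizing strings replace resets, and the recovered automata give the Granger causality network exactly. Two questions remain open here: whether polynomial time is attainable on every graph, and whether the perturbation can be made inverse polynomial in size.
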